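# Array Redundancy and Multiple Invariance ESPRIT: Sharp Bounds for the Coupled CPD Rank Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiple invariance ESPRIT based on the coupled Canonical Polyadic Decomposition (CPD) separates $R$ linearly independent signals in the noiseless case if a matrix built from the shift-invariances of the array has full column rank. On a nonredundant array this condition fails for every $R>1$. We determine how many redundant baselines are needed for it to hold for generic directions, when the aperture and the number of sensors are unrestricted. With one shift the minimum is exactly $R(R-1)/2$. With $t$ shifts, where $t\to\infty$ and $t/R\to0$, it is asymptotic to $R^2/\sqrt{2t}$. With arbitrarily many shifts it is asymptotic to $2^{3/4}R^{3/2}$. The last result rests on an asymptotically sharp inequality between the repeated sums and the repeated differences of a finite set. We also construct hole-free arrays whose number of sensors $I$ is asymptotically minimal for their aperture and on which the condition holds generically for $(1-o(1))I$ sources.**

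***Index Terms*—array processing, ESPRIT, coupled decomposition, minimum redundancy array, sum coarray, difference coarray.**

## I. Introduction

ESPRIT [2] requires an array in which some baseline occurs many times. Sparse array design aims at the opposite, since a repeated baseline adds nothing to the difference coarray [4]. The *redundancy* $\rho$ of an array is the number of pairs of distinct sensors minus the number of distinct baselines.

Building on [3], Sørensen and De Lathauwer [1] used the coupled CPD to obtain a Multiple Invariance ESPRIT (MI-ESPRIT) method that exploits several repeated baselines at once. They showed that it handles three sources on an eight-sensor minimum redundancy array, and noted that it cannot handle two on a nonredundant array. These examples raise a question: *how much redundancy is needed for $R$ sources, and how much does coupling save?*

Let $\rho^*(R,t)$ be the least redundancy of a linear array on which the rank condition of [1] holds for $R$ generic directions, using at most $t$ shifts. The aperture and the number of sensors are free. Our main contribution is that

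$$
\rho^*(R,1)=\binom R2,\qquad \rho^*(R,t)\sim\frac{R^2}{\sqrt{2t}}\quad(1\ll t\ll R),\qquad \rho^*(R,\infty)\sim 2^{3/4}R^{3/2}.
$$

Coupling thus saves a factor of order $\sqrt R$, and no geometry saves more. Our second contribution is a family of hole-free arrays with asymptotically as few sensors as minimum redundancy arrays, on which MI-ESPRIT handles asymptotically as many generic sources as sensors.

All results concern noiseless data. The lower bounds concern the rank condition on which the algebraic method relies. They do not limit identifiability by other methods, for which see, e.g., [12].

The subsequent work [5], [6] gives conditions to be checked on a given array. We are not aware of earlier bounds in terms of redundancy. The rank condition is also an instance of the one studied for varieties by Johnston, Lovitz and Vijayaraghavan [8], whose general guarantee for quadratic equations does not go beyond half the ambient dimension.

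A related problem in additive combinatorics is to compare the repeated sums and the repeated differences of a set. Ruzsa [11] bounded the number of the former by a constant times the $3/2$ power of the number of the latter. Proposition III.2 gives the optimal exponent $4/3$ and the optimal leading constant.

Section II collects the prerequisites. Section III proves the lower bounds and Section IV constructs arrays that attain them. Section V treats arrays of small aperture, Section VI discusses multidimensional arrays, and Section VII concludes.

*Notation:* The Kronecker and Khatri-Rao products are written $\otimes$ and $\odot$. The matrix of $2\times2$ minors of $\mathbf A$ is $C_2(\mathbf A)$. For sets, $|D|$ is the cardinality, $D+E=\{d+e: d\in D,\ e\in E\}$ and $vD=\{vd:d\in D\}$. We write $f\sim g$ if $f/g\to1$.

## II. Algebraic Prerequisites

### A. MI-ESPRIT via coupled CPD

A linear array is a set $D$ of $I$ nonnegative integers. The data matrix is $\mathbf X=\mathbf A\mathbf S^T\in\mathbb C^{I\times K}$, where $\mathbf A$ has columns $\mathbf a_r=(x_r^d)_{d\in D}$, $1\le r\le R$. For $n>0$ define

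$$D_n=\{a\in D: a+n\in D\},\qquad w(n)=|D_n|.$$

Let $\Omega$ be any set of shifts $n$ with $w(n)\ge2$. Each $n\in\Omega$ yields a $w(n)\times2\times K$ tensor with factor matrices $\mathbf A^{(n)}$, $\mathbf B^{(n)}$ and $\mathbf S$. Here $\mathbf A^{(n)}$ consists of the rows of $\mathbf A$ indexed by $D_n$, and $\mathbf B^{(n)}$ has columns $[1\ \ x_r^n]^T$. Stacking the matrices $C_2(\mathbf A^{(n)})\odot C_2(\mathbf B^{(n)})$, $n\in\Omega$, gives a matrix $\mathbf G^{(\Omega)}$ with $\binom R2$ columns.

**Theorem II.1** ([1, Prop. III.1 and Sec. IV])**.** *Assume that the grid spacing is at most half a wavelength, that $0\in D$, and that two elements of $D$ are coprime. If $\mathbf S$ and $\mathbf G^{(\Omega)}$ have full column rank, then the factorization of $\mathbf X$ is unique, and a generalized eigenvalue decomposition reduces it to single-source problems.*

We say that $(D,\Omega)$ *resolves $R$ sources* if $\mathbf G^{(\Omega)}$ has full column rank for generic $x_1,\dots,x_R$. Some maximal minor is then a nonzero polynomial, so the rank is also full for almost all generators on the unit circle. The property is preserved when sources are removed, or when sensors or shifts are added. The arrays in our main results contain $0$ and $1$ and use the shift $1$, so the coprimality assumption will always hold.

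A pair $\{a,a+n\}\subseteq D$ with $n>0$ has *baseline* $n$. We call the pair *redundant* if $a\ne\min D_n$. The number of redundant pairs is

$$\rho=\sum_{n:\,w(n)\ge1}(w(n)-1).\tag{1}$$

For $R\ge2$, $\rho^*(R,t)$ is the minimum of $\rho$ over all $(D,\Omega)$ with $|\Omega|\le t$ that resolve $R$ sources.

### B. Shift-invariances as quadratic forms

The rows of $\mathbf G^{(\Omega)}$ are indexed by $n\in\Omega$ and $a<b$ in $D_n$. With such a row we associate the form

$$Q(\mathbf z)=z_az_{b+n}-z_{a+n}z_b.\tag{2}$$

It satisfies $Q(\mathbf a_r)=0$, and the entry of the row in column $(r,s)$ is

$$(x_r^ax_s^b-x_r^bx_s^a)(x_s^n-x_r^n)=Q(\mathbf a_r+\mathbf a_s).\tag{3}$$

Let $W_\Omega$ be the span of the forms (2) and let $q_\Omega=\dim W_\Omega$.

Group the $\binom{I+1}2$ unordered pairs of sensors, including the pairs $\{a,a\}$, into *classes* according to their sum. Every form (2) is the difference of two monomials from one class. Conversely, if $a<b\le c<d$ and $a+d=b+c$, then $z_az_d-z_bz_c$ is a form (2) for the shift $b-a$. Hence, when all shifts are used, $q_\Omega$ equals

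$$q=\binom{I+1}2-|D+D|.\tag{4}$$

By (3), if $(D,\Omega)$ resolves $R$ sources, then

$$\binom R2\le q_\Omega\le q.\tag{5}$$

### C. Three classical results

**Theorem II.2** (Mantel [13])**.** *A triangle-free simple graph on $\delta$ vertices has at most $\delta^2/4$ edges.*

**Theorem II.3** (Tao [14], from a theorem of Chebotarëv)**.** *If $p$ is prime and $f:\mathbb Z_p\to\mathbb C$ is nonzero, then $f$ and its discrete Fourier transform together have at least $p+1$ nonzero values.*

**Theorem II.4** (Singer [15])**.** *Let $p$ be prime and $v=p^2+p+1$. There is a set of $p+1$ residues modulo $v$ whose differences contain every nonzero residue exactly once.*

## III. Connection Between Redundancy and the Number of Sources

By (5), it suffices to bound the number of independent forms that $\rho$ redundant pairs can generate. We start with two examples.

### A. Illustration

The array $\{0,1,2,11,15,18,21,23\}$ used in [1] has $\rho=28-23=5$. Its only coinciding sums are

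$$0+2=1+1,\quad 0+23=2+21,\quad 1+21=11+11,\quad 15+21=18+18.$$

Thus $q=4$, and no choice of shifts resolves more than the three sources found in [1].

In this example $q<\rho$, but $q$ can be much larger than $\rho$. For an integer $M\ge3$ consider

$$D=E+F,\quad E=\{0,1,M,\dots,M^{m_1-2}\},\quad F=\{0,M^{m_1-1},\dots,M^{m_1+m_2-3}\},\tag{6}$$

where $|E|=m_1\ge2$ and $|F|=m_2\ge2$. Expansions in base $M$ with digits $0,\pm1$ are unique. The only repeated baselines are therefore those of $E$, each occurring $m_2$ times, and those of $F$, each occurring $m_1$ times. Hence

$$\rho=\tfrac12(m_1-1)(m_2-1)(m_1+m_2).\tag{7}$$

Let $\Omega$ consist of the $\binom{m_1}2$ baselines of $E$. The forms (2) are then the $\binom{m_1}2\binom{m_2}2$ linearly independent $2\times2$ minors of the matrix $(z_{e+f})$. For $m_1=m_2\to\infty$ we obtain $q_\Omega\sim\frac14\rho^{4/3}$. For $1\ll m_1\ll m_2$ we obtain $q_\Omega\sim\rho\sqrt{|\Omega|/2}$. We now show that both rates are extremal.

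### B. A limited number of shifts

**Proposition III.1.** *For every array and every $\Omega$ with $|\Omega|\le t$,*

$$q_\Omega\le\Big(\sqrt{t/2}+\tfrac32\Big)\rho.\tag{8}$$

*Proof:* With $u=b-a$, the form (2) reads $z_az_{a+u+n}-z_{a+n}z_{a+u}$, where $a$ and $a+n$ belong to $D_u$. For each $(u,n)$ that occurs, call the form with the smallest $a$ *primary*.

Any other form is a right translate of a primary form. Each of its two monomials is therefore a square or corresponds to a redundant pair. In every element of $W_\Omega$ the coefficients within a class sum to zero, and a class contains at most one square. A combination of nonprimary forms is thus determined by its coefficients on the redundant pairs. Consequently, these forms span a space of dimension at most $\rho$.

For a primary form, $n$ lies in $\Omega$ and is a baseline of $D_u$. For given $u$ there are thus at most $\min\{t,\binom{w(u)}2\}$ primary forms. Put $m=1+\sqrt{2t}$. Distinguishing the cases $w(u)\le m$ and $w(u)>m$, we see that this minimum is at most $\frac m2(w(u)-1)$. Summing over $u$ and using (1) gives $q_\Omega\le\rho+\frac m2\rho$. ∎

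### C. An unlimited number of shifts

Two different pairs $\{a,d\}$ and $\{b,c\}$ in one class are disjoint. We call them the *diagonals* of a *parallelogram*, whose *sides* are $\{a,b\}$, $\{c,d\}$, $\{a,c\}$ and $\{b,d\}$. The first two sides are opposite, and so are the last two. Opposite sides are different pairs $\{y,y+u\}$ and $\{y',y'+u\}$ with the same baseline. They determine the diagonals, namely $\{y,y'+u\}$ and $\{y+u,y'\}$.

**Proposition III.2.** *For every array,*

$$q\le\tfrac14\rho^{4/3}+4\rho.\tag{9}$$

*Proof:* By (4), $q$ is the sum of $r-1$ over the nonempty classes, where $r$ is the size of the class. Deleting one pair lowers this sum by at most one.

*a) Step 1: Removal of exceptional pairs.* Delete the following pairs from their classes.

1. Every pair whose baseline $n$ has $w(n)\ge2$. By (1), there are at most $2\rho$ of these.
2. Every pair $\{b,b\}$ such that $2b=a+d$ for some sensors $a<b<d$. Then $b$ is the left end of the redundant pair $\{b,d\}$, so there are at most $\rho$ of these.
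3. One diagonal of every parallelogram that has a nonredundant side. Each baseline $u$ has one nonredundant pair, and there are $w(u)-1$ choices for the opposite side. Hence there are at most $\rho$ such parallelograms.

Let $q'$ be the sum of $r-1$ over the classes that have $r\ge2$ surviving pairs. Then $q\le q'+4\rho$. Any two surviving pairs in a class form a parallelogram with four distinct corners and four redundant sides. The baseline of each of its diagonals occurs only once in $D$.

*b) Step 2: A triangle-free graph at each sensor.* Set $k_{ad}=r-1$ if $\{a,d\}$ survives in a class with $r$ survivors, and $k_{ad}=0$ otherwise. Put $P_a=\sum_dk_{ad}$.

For $a\in D$ define a graph $\Gamma_a$. Its vertices are the $\delta_a$ sensors $b$ for which $\{a,b\}$ is redundant in $D$, so that $\sum_a\delta_a=2\rho$. Its edges are the surviving pairs $\{b,c\}$ that share a class with a different surviving pair $\{a,d\}$. By Step 1, such a pair joins two distinct vertices of $\Gamma_a$. It also determines $d=b+c-a$. Hence $\Gamma_a$ has exactly $P_a$ edges.

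Suppose that $b,c,e$ form a triangle in $\Gamma_a$. The edges $\{b,e\}$ and $\{c,e\}$ show that $b+(e-a)$ and $c+(e-a)$ are sensors. Since $e\neq a$, the baseline of $\{b,c\}$ occurs twice. This is impossible, because $\{b,c\}$ survived. Theorem II.2 now gives $P_a\le\delta_a^2/4$, and therefore

$$\sigma:=\sum_a\sqrt{P_a}\le\rho.$$

*c) Step 3: Summation over the sensors.* Apply Hölder's inequality, with all sums taken over the ordered pairs $(a,d)$ for which $k_{ad}>0$:

$$\sum k_{ad}^{2/3}\le\Big(\sum\frac{k_{ad}}{\sqrt{P_a}}\Big)^{1/3}\Big(\sum\frac{k_{ad}}{\sqrt{P_d}}\Big)^{1/3}\Big(\sum\sqrt{P_aP_d}\Big)^{1/3}\le(\sigma\cdot\sigma\cdot\sigma^2)^{1/3}.$$

A class with $r\ge2$ survivors contributes $2r(r-1)^{2/3}$ to the left-hand side. This is at least $4(r-1)$, because $r\ge2\sqrt{r-1}\ge2(r-1)^{1/3}$. We conclude that $4q'\le\rho^{4/3}$. ∎

The arrays (6) with $m_1=m_2$ show that neither the exponent $4/3$ nor the constant $1/4$ can be lowered.

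## IV. Arrays That Attain the Bounds

Having $\binom R2$ independent forms is only a necessary condition. In this section we show that for the arrays (6) it is asymptotically sufficient.

### A. From small nullity to full column rank

The following lemma uses only the fact that the sources can be permuted. Arguments of this type are familiar from symmetric matroids [16].

**Lemma IV.1.** *Let $\mathbf g(y,y')=\mathbf g(y',y)$ be a vector of polynomials in two tuples of variables. Let $\mathbf G_R$ have columns $\mathbf g(y_r,y_s)$, $1\le r<s\le R$. If the kernel of $\mathbf G_{R_0}$ has dimension at most $\nu$ at some point, then $\mathbf G_R$ generically has full column rank for all $R\le R_0-\sqrt{2\nu}$.*

*Proof:* Work over the field of rational functions, where the nullity of $\mathbf G_{R_0}$ is at most $\nu$. Suppose that the columns of $\mathbf G_R$ are dependent. After renaming variables, $\mathbf g(y_{R-1},y_R)$ is a combination of columns that each involve at least one of $y_1,\dots,y_{R-2}$.

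Replace $(y_{R-1},y_R)$ in this identity by $(y_r,y_s)$, for each $R-1\le r<s\le R_0$. This shows that $\binom{R_0-R+2}2$ columns of $\mathbf G_{R_0}$ lie in the span of the remaining ones. Hence $\nu>(R_0-R)^2/2$, a contradiction. ∎

### B. Generic rank for product arrays

Let $\mathbf U\in\mathbb C^{m_1\times R}$ and $\mathbf V\in\mathbb C^{m_2\times R}$. It was asserted in [7] that $C_2(\mathbf U)\odot C_2(\mathbf V)$ generically has full column rank whenever it has enough rows, but a gap in the argument was found in [8]. Dastidar, Weicht and Wein [9] proved full rank for $R\le\frac12(m_1-1)(m_2-2)$ and conjectured that the constant $1/2$ can be raised to $1/\sqrt2$. We need this asymptotic statement as a tool and include a proof. As in [9], the proof specializes the factors to sparse vectors.

**Lemma IV.2.** *For every $\varepsilon\in(0,1)$ there is an $m_0$ such that $C_2(\mathbf U)\odot C_2(\mathbf V)$ generically has full column rank whenever $m_1,m_2\ge m_0$ and $R\le(1-\varepsilon)m_1m_2/\sqrt2$.*

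*Proof:*

*a) Step 1: Two sets of residues.* For a sufficiently large prime $p$ there are $J,J'\subseteq\mathbb Z_p$ with

$$|J|=|J'|\ge(1-\varepsilon/2)p/\sqrt2,\qquad |J\cap(J'+c)|\le p/2\quad\text{for all }c\in\mathbb Z_p.\tag{10}$$

Indeed, fix $\theta$ strictly between $(1-\varepsilon/2)/\sqrt2$ and $1/\sqrt2$, and put each residue in each set independently with probability $\theta$. The sizes of the sets are binomial with mean $\theta p$, and those of the intersections are binomial with mean $\theta^2p$. Each of the $p+2$ required inequalities fails with probability exponentially small in $p$. Trimming the larger set gives (10). Fix $p$, $J$, $J'$ and put $\mu=p|J|$.

*b) Step 2: Four groups of sources.* Consider vectors $\mathbf u_r^{(\ell)},\mathbf v_r^{(\ell)}\in\mathbb C^p$, where $1\le\ell\le4$ and $1\le r\le\mu$. We claim that the $2\mu^2$ vectors

$$\mathbf u_r^{(1)}\otimes\mathbf u_s^{(2)}\otimes\mathbf v_r^{(1)}\otimes\mathbf v_s^{(2)},\qquad \mathbf u_r^{(3)}\otimes\mathbf u_s^{(4)}\otimes\mathbf v_s^{(4)}\otimes\mathbf v_r^{(3)}\tag{11}$$

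are generically independent. One example suffices.

For groups 1 and 2 take all pairs of unit vectors whose indices sum to an element of $J$ and of $J'$, respectively. For groups 3 and 4 do the same with Fourier basis vectors. Each of the two families in (11) is then independent. Viewed as spaces of functions on $\mathbb Z_p^4$, their spans are

- the functions supported on $\{y:\ y_1+y_3\in J,\ y_2+y_4\in J'\}$, and
- the functions with frequencies in $\{\xi:\ \xi_1+\xi_4\in J,\ \xi_2+\xi_3\in J'\}$.

Both spaces are invariant under translation by $(1,-1,-1,1)$. If their intersection is nonzero, it contains an eigenfunction $\Phi$ of this translation. The value $c=\xi_1-\xi_2-\xi_3+\xi_4$ is the same for all frequencies of $\Phi$, so these satisfy $\xi_1+\xi_4\in J\cap(J'+c)$.

Choose $y$ with $\Phi(y)\ne0$ and put $f(\lambda)=\Phi(y+\lambda(1,0,0,1))$. The nonzero function $f$ is supported on $(J-y_1-y_3)\cap(J'-y_2-y_4)$, and its frequencies lie in $J\cap(J'+c)$. By (10), both sets have at most $p/2$ elements. This contradicts Theorem II.3 and proves the claim.

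*c) Step 3: Block construction.* Put $\alpha_i=\lfloor m_i/p\rfloor$. Choose $\alpha_1$ disjoint blocks of $p$ consecutive rows in $\mathbf U$ and $\alpha_2$ such blocks in $\mathbf V$. To each cell $(i,j)$ assign $\mu$ sources, whose columns in $\mathbf U$ and $\mathbf V$ are generic on blocks $i$ and $j$, respectively, and zero elsewhere. This gives $R_0=\alpha_1\alpha_2\mu$ sources.

Fix $i<i'$ and $j<j'$. Consider the columns of $C_2(\mathbf U)\odot C_2(\mathbf V)$ that pair cell $(i,j)$ with $(i',j')$, or cell $(i,j')$ with $(i',j)$. They are supported on the $p^4$ rows that use one index from each of the four blocks. Up to signs, they equal the vectors (11) on these rows. Different choices of $(i,i',j,j')$ use disjoint rows, so by Step 2 all such columns together are independent.

The remaining columns belong to pairs of sources that share a block. There are at most $\frac12R_0^2(1/\alpha_1+1/\alpha_2)$ of them, and this bounds the nullity. Lemma IV.1 gives generic full column rank for

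$$R\le R_0\big(1-\sqrt{1/\alpha_1+1/\alpha_2}\big).$$

Since $R_0\ge(1-\varepsilon/2)(m_1-p)(m_2-p)/\sqrt2$ and $p$ is fixed, the lemma follows. ∎

### C. The minimal redundancy

We can now state the main result.

**Proposition IV.3.**

1. *For all $R\ge2$, $\rho^*(R,1)=\binom R2$.*
2. *If $t\to\infty$ and $t/R\to0$, then $\rho^*(R,t)\sim R^2/\sqrt{2t}$.*
3. *If $R\to\infty$ and $R\le t\le\infty$, then $\rho^*(R,t)\sim2^{3/4}R^{3/2}$.*

*Proof:* If $\Omega=\{n\}$, then $\mathbf G^{(\Omega)}$ has $\binom{w(n)}2$ rows. Every pair of distinct sensors in $D_n+n$ is redundant, so $\rho\ge\binom{w(n)}2\ge\binom R2$. Equality holds for $D=\{0,\dots,R\}$ and $n=1$. In that case $\mathbf G^{(\Omega)}$ is the second compound of a square Vandermonde matrix with columns scaled by $x_s-x_r$, which is generically nonsingular. This proves 1).

The lower bounds in 2) and 3) follow by combining (5) with (8) and (9), respectively.

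For the upper bounds, fix a small $\varepsilon>0$ and let $m_1,m_2,R$ satisfy the assumptions of Lemma IV.2. Take the array (6) with $M\ge\max(R,3)$, and let $\Omega$ consist of the baselines of $E$. By (3), up to the order of the rows,

$$\mathbf G^{(\Omega)}=C_2(\mathbf U)\odot C_2(\mathbf V),\qquad \mathbf U=(x_r^e)_{e\in E,\,r\le R},\quad\mathbf V=(x_r^f)_{f\in F,\,r\le R}.$$

For unstructured $\mathbf U$ and $\mathbf V$, Lemma IV.2 provides a nonzero maximal minor. It is homogeneous in each of their columns, so it remains nonzero when their first rows are set to one. Its degree in every other entry is at most $R-1<M$. By uniqueness of expansions in base $M$, substituting the powers $x_r^{M^j}$ for these entries sends distinct monomials to distinct monomials. The minor thus remains nonzero, and $(D,\Omega)$ resolves $R$ sources.

For 2), choose $m_1=\lfloor\sqrt{2t}\rfloor$ and $m_2=\lceil\sqrt2R/((1-\varepsilon)m_1)\rceil$. Then $|\Omega|\le t$ and $m_1/m_2\to0$, so (7) gives $\rho\sim(1-\varepsilon)^{-2}R^2/\sqrt{2t}$.

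For 3), choose $m_1=m_2=\lceil(\sqrt2R/(1-\varepsilon))^{1/2}\rceil$. Then $|\Omega|\le R$ for large $R$, and (7) gives $\rho\sim(1-\varepsilon)^{-3/2}2^{3/4}R^{3/2}$.

Letting $\varepsilon\to0$ completes the proof. ∎

## V. Low Redundancy Arrays With Small Aperture

The arrays (6) have very large apertures, and by (5) they resolve at most about $I/\sqrt2$ sources. We now construct arrays of aperture below $I^2$ that resolve almost $I$ sources.

### A. A sufficient condition

**Lemma V.1.** *Let $h=\binom{I+1}2-q_\Omega$, so that $h=|D+D|$ if all shifts are used. Then $(D,\Omega)$ resolves $R$ sources for all $R\le I-\sqrt{2h}$.*

*Proof:* For $I$ generic sources, $\mathbf A$ is nonsingular. A quadratic form that vanishes at all $\mathbf a_r$ and all $\mathbf a_r+\mathbf a_s$ is then zero. By (3), $\mathbf G^{(\Omega)}$ has rank $q_\Omega$ and nullity $\binom I2-q_\Omega\le h$. Apply Lemma IV.1 with $R_0=I$. ∎

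A comparable bound for generic subspaces that contain no planted vectors is given in [10].

### B. Almost nonredundant arrays

Lemma V.1 calls for few sums, whereas low redundancy means many differences. That the two are compatible is known [11]. We use an explicit digit construction, similar to the fractal arrays of [17].

Let $p$ be prime and $v=p^2+p+1$. Let $\Sigma\subseteq\{0,\dots,v-1\}$ represent the set in Theorem II.4, translated modulo $v$ so that $0,1\in\Sigma$. For $k\ge2$ define

$$T_k=\Sigma+v\Sigma+\dots+v^{k-1}\Sigma.\tag{12}$$

**Proposition V.2.** *The array $T_k$ has $I=(p+1)^k$ sensors, aperture less than $I^2$, and redundancy $\rho\le\frac k2I^{2-1/k}$. With at most $k\binom{p+1}2$ shifts it resolves $R$ sources for all*

$$R\le I\Big(1-\sqrt2\,\Big(\frac{p+2}{2p+2}\Big)^{k/2}\Big).\tag{13}$$

*Proof:* The elements of $T_k$ are the $k$-digit numbers in base $v$ with digits in $\Sigma$. This gives the value of $I$, and the aperture is less than $v^k<I^2$.

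Every residue $y$ modulo $v^k$ is a difference of two elements of $T_k$. Indeed, choose $s,s'\in\Sigma$ with $s-s'\equiv y\pmod v$, and proceed inductively with $(y-s+s')/v$. There are thus at least $(v^k-1)/2$ distinct baselines, so that

$$2\rho\le I^2-v^k=I^2\Big(1-\Big(1-\frac p{(p+1)^2}\Big)^k\Big)\le\frac{kI^2}{p+1}.$$

Let $\Omega$ consist of the shifts $v^j(s'-s)$, with $0\le j<k$ and $s<s'$ in $\Sigma$. By (2), exchanging the $j$th digits of $a$ and $b$ does not change $z_az_b$ modulo $W_\Omega$. A monomial is therefore determined modulo $W_\Omega$ by its $k$ unordered pairs of digits. Hence

$$|T_k+T_k|\le h\le\binom{p+2}2^k=I^2\Big(\frac{p+2}{2p+2}\Big)^k\le(2/3)^kI^2,\tag{14}$$

and Lemma V.1 gives (13). ∎

For $k=2$ and $p\to\infty$, these arrays attain the optimal order $\rho=O(R^{3/2})$ with aperture $O(R^2)$.

If $k\to\infty$ and $k/p\to0$, only a vanishing fraction of the sensor pairs is redundant, and yet $(1-o(1))I$ sources are resolved. By Proposition IV.3, any single shift resolves only $o(I)$ sources on the same arrays.

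### C. Hole-free arrays

An array $D\subseteq\{0,\dots,N\}$ is *hole-free* with aperture $N$ if all baselines $1,\dots,N$ occur. Let $I_{\min}(N)$ be the least number of sensors in such an array.

The usual two-level nested array [20], a translate of $\{1,\dots,m\}\cup(m+1)\{1,\dots,m\}$, is hole-free. However, its $m^2$ cross sums are distinct, so by (4) and (5) it resolves at most $(1/\sqrt2+o(1))I$ sources. This loss can be avoided.

**Proposition V.3.** *For every $N$ there is a hole-free array of aperture $N$ such that, as $N\to\infty$, it has $I\sim I_{\min}(N)$ sensors and, using all shifts, resolves $(1-o(1))I$ sources.*

*Proof:* We adapt the classical combination of a cyclic difference set with a short ruler [18], [19], using $T_k$ in place of the difference set.

Let $\gamma=\liminf I_{\min}(N)/\sqrt N$. Counting pairs gives $\gamma\ge\sqrt2$, and nested arrays give $\gamma\le2$. Fix $\varepsilon\in(0,1)$. Choose $m\ge4/\varepsilon^2$ and a hole-free array $B$ of aperture $m$ with $|B|\le(\gamma+\varepsilon)\sqrt m$. Choose $k$ with $2(2/3)^{k/2}\le\varepsilon$.

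For large $N$, let $p$ be the largest prime for which $L=(p^2+p+1)^k$ satisfies $L(m+1)\le N$. By the prime number theorem, $L\sim N/(m+1)$, and $|T_k|\sim\sqrt L$. The array $D^\circ=T_k+LB$ lies in $\{0,\dots,N\}$ and has at most $(\gamma+\varepsilon+o(1))\sqrt N$ sensors.

Let $1\le y\le Lm$. By the proof of Proposition V.2, $y=a-a'+Lj$ for some $a,a'\in T_k$ and some integer $j$. Since $|a-a'|<L$, we have $0\le j\le m$. Thus $j$ is a difference of elements of $B$, and $y$ is a baseline of $D^\circ$.

Put $\ell=\lceil\sqrt{N-Lm}\rceil$. Form $D$ by adding to $D^\circ$ the sensors $j$ and $N-j\ell$ for $0\le j<\ell$. These supply the baselines $N-\ell^2+1,\dots,N$, so $D$ is hole-free. At most $2\ell\le(\varepsilon+o(1))\sqrt N$ sensors have been added. By the definition of $\gamma$,

$$|D|\le I_{\min}(N)+(2\varepsilon+o(1))\sqrt N.$$

By (14),

$$|D^\circ+D^\circ|\le(2m+1)(2/3)^k|T_k|^2\le(\varepsilon^2/2+o(1))N.$$

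Lemma V.1 shows that $D^\circ$, and hence $D$, resolves at least

$$|D^\circ|-(\varepsilon+o(1))\sqrt N\ \ge\ |D|-(2\varepsilon+o(1))\sqrt N$$

sources. Since $|D|\ge I_{\min}(N)\ge\sqrt{2N}$, the result follows by letting $\varepsilon$ tend to zero sufficiently slowly with $N$. ∎

## VI. Extension to the Multidimensional Case

The lower bound proofs use only addition of positions and a translation-invariant total order. With the lexicographic order they apply unchanged to any finite $D\subset\mathbb R^P$. Proposition IV.3 therefore remains valid when planar, volumetric and off-grid arrays are admitted.

Other forms of spatial smoothing do not lower the $R^{3/2}$ bound either. Suppose that any number of tensors is formed from subarrays $E+F\subseteq D$, with the output of sensor $e+f$ as fiber $(e,f)$. The rows of the corresponding coupled CPD rank condition come from the forms $z_{e+f}z_{e'+f'}-z_{e+f'}z_{e'+f}$. Each is a difference of two monomials from one class. Full column rank thus still implies $\binom R2\le\frac14\rho^{4/3}+4\rho$.

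## VII. Conclusion

The generic rank condition of MI-ESPRIT requires $\binom R2$ redundant baselines with one shift, but only $(2^{3/4}+o(1))R^{3/2}$ when many shifts are coupled, and the latter value is optimal. We also found the asymptotically exact trade-off for $1\ll t\ll R$ shifts. In addition, a hole-free array can have an asymptotically minimal number of sensors and still resolve asymptotically as many sources as it has sensors.

We have not determined the leading constant for fixed $t\ge2$, for $t$ equal to a small constant times $R$, or under a polynomial bound on the aperture. Proposition V.3 is asymptotic and makes no claim about arrays with exactly $I_{\min}(N)$ sensors. The sensitivity of the constructed arrays to noise also remains to be studied.

## References

[1] M. Sørensen and L. De Lathauwer, "Multiple invariance ESPRIT for nonuniform linear arrays: A coupled canonical polyadic decomposition approach," *IEEE Trans. Signal Process.*, vol. 64, 2016.

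[2] R. Roy and T. Kailath, "ESPRIT—Estimation of signal parameters via rotational invariance techniques," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

[3] A. Swindlehurst, B. Ottersten, R. Roy, and T. Kailath, "Multiple invariance ESPRIT," *IEEE Trans. Signal Process.*, vol. 40, 1992.

[4] A. T. Moffet, "Minimum-redundancy linear arrays," *IEEE Trans. Antennas Propagat.*, vol. 16, 1968.

[5] M. Sørensen and L. De Lathauwer, "Shift invariance, incomplete arrays and coupled CPD: A case study," in *Proc. IEEE SAM*, 2016.

[6] M. Sørensen, I. Domanov, and L. De Lathauwer, "Coupled canonical polyadic decompositions and multiple shift invariance in array processing," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[7] L. De Lathauwer, "A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.

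[8] N. Johnston, B. Lovitz, and A. Vijayaraghavan, "Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond," in *Proc. FOCS*, 2023, arXiv:2212.03851.

[9] J. Dastidar, T. Weicht, and A. S. Wein, "Improving the threshold for finding rank-1 matrices in a subspace," arXiv:2504.17947, 2025.

[10] H. Derksen, N. Johnston, and B. Lovitz, "X-arability of mixed quantum states," preprint, 2024.

[11] I. Z. Ruzsa, "Many differences, few sums," *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.*, vol. 51, 2008.

[12] M. Pesavento, "Ambiguity analysis and design of sparse arrays via generalized Vandermonde rank conditions," arXiv:2606.00360, 2026.

[13] W. Mantel, "Problem 28," *Wiskundige Opgaven*, vol. 10, 1907.

[14] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, vol. 12, 2005.

[15] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Trans. Amer. Math. Soc.*, vol. 43, 1938.

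[16] G. Kalai, "Symmetric matroids," *J. Combin. Theory Ser. B*, vol. 50, 1990.

[17] R. Cohen and Y. C. Eldar, "Sparse array design via fractal geometries," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[18] L. Rédei and A. Rényi, "On the representation of the numbers 1, 2, …, N by means of differences," *Mat. Sbornik*, vol. 24, 1949.

[19] J. Leech, "On the representation of 1, 2, …, n by differences," *J. London Math. Soc.*, vol. 31, 1956.

[20] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Process.*, vol. 58, 2010.
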